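# ANOVA for Non-stationary Time Series of Arbitrary Dimension: Four Groups and the Orthocentric Blind Spot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares tests for the means of high-dimensional time series must remove a bias caused by autocovariances. This ties the dimension $d$ to the sample size $T$ and to the exponent $\alpha$ at which dependence decays. We ask whether additional groups loosen this tie, and we characterize, for every $d$ and $\alpha$, the configurations of group means that can be detected. With at most three groups, every configuration loses the independent-data rate once $d\gg T^{2\alpha}$. With four or more groups, only the orthocentric shapes lose it. All other shapes are detected at that rate by a bootstrap test built from between-group inner products. This test has asymptotically exact size in every dimension, with $2+\delta$ moments and any $\alpha>0$. When $d\gg T^{2\alpha}$, its local power is maximin at Gaussian white noise. It is also maximin under a certain nonlinear white noise, even among tests that know the noise distribution.

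## 1 Introduction

Consider $K$ mutually independent series $\mathbf x_{t,k}=\boldsymbol\mu_k+\boldsymbol\epsilon_{t,k}\in\mathbf R^d$, $t=1,\dots,T_k$. The errors are centred, temporally dependent and possibly non-stationary. Write $T=\min_kT_k$. The ANOVA problem is to test
$$H_0:\boldsymbol\mu_1=\cdots=\boldsymbol\mu_K\quad\text{against}\quad H_1:\text{the means are not all equal}.\tag{1}$$

Y. Zhang (2025) tests (1) by adding $K-1$ two-sample statistics. Each contains products of observations from the same series, whose bias is controlled by keeping only the lags between two bandwidths. The theory requires $d\asymp T$, more than eight moments, and a dependence exponent $\alpha>14$.

This construction raises a question. Is ANOVA for time series only a collection of two-sample problems, or do further groups give a protection against dependence that two groups cannot have? An example points to the second answer.

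**Example 1.** Let $K=4$ and $d\ge2$. In each group, let the $d$ error coordinates be independent copies of a non-degenerate Gaussian series. The four temporal covariances are arbitrary, and may include unit roots. Under $H_0$, the differences of sample means $\bar{\mathbf x}_1-\bar{\mathbf x}_2$ and $\bar{\mathbf x}_3-\bar{\mathbf x}_4$ are independent and spherically symmetric. Their squared cosine therefore has exactly the $\mathrm{Beta}(1/2,(d-1)/2)$ distribution.

**Remark 1.** The example responds to $(\boldsymbol\mu_1-\boldsymbol\mu_2)^\top(\boldsymbol\mu_3-\boldsymbol\mu_4)$. For a configuration $\boldsymbol\mu=(\boldsymbol\mu_1,\dots,\boldsymbol\mu_K)$, define
$$\rho^2(\boldsymbol\mu)=\max_{k,l}|\boldsymbol\mu_k-\boldsymbol\mu_l|_2^2,\qquad \mathcal D(\boldsymbol\mu)=\max_{i,j,k,l\text{ distinct}}\big|(\boldsymbol\mu_i-\boldsymbol\mu_j)^\top(\boldsymbol\mu_k-\boldsymbol\mu_l)\big|,$$
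with $\mathcal D=0$ if $K\le3$. We call $\boldsymbol\mu$ *orthocentric* if $\mathcal D(\boldsymbol\mu)=0$, that is, if disjoint edges are orthogonal. Every triangle and every regular simplex is orthocentric.

We show that this geometry decides the question. Under the dependence condition of Y. Zhang (2025), a sequence of configurations with unknown position and orientation can be detected consistently **if and only if**
$$\mathcal I(\boldsymbol\mu):=\frac{T\,\mathcal D(\boldsymbol\mu)}{\sqrt d}+\frac{T\rho^2(\boldsymbol\mu)}{\sqrt d+dT^{-\alpha}}\longrightarrow\infty.\tag{2}$$
This is Theorem 5.4. For independent standard normal errors, the boundary is $\rho^2\asymp\sqrt d/T$. A fixed non-orthocentric shape has $\mathcal D\asymp\rho^2$, so it keeps this boundary however large $d$ is and however small $\alpha$ is. An orthocentric shape also needs $\rho^2\gg d/T^{1+\alpha}$.

We also construct a bootstrap test whose size is asymptotically exact with no condition on $d$ (Theorem 5.1). Its local power is that of a $\chi^2$ test with $K(K-3)/2$ degrees of freedom (Theorem 5.2). When $d\gg T^{2\alpha}$, this power is maximin, and no valid test has power above its level against local orthocentric alternatives (Theorem 5.5).

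Section 2 reviews earlier work, and Section 3 defines the test. Section 4 studies inner products of independent series. Section 5 states the main theorems, Section 6 computes efficiencies, and Section 7 concludes. The proofs are in the appendices.

**Notation:** Limits are taken as $T\to\infty$ with $K$ fixed. Dimensions, means and error distributions may depend on $T$. We write $|\cdot|_2$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\|X\|_m=(\mathbf E|X|^m)^{1/m}$. Constants $C,c>0$ do not depend on $T$, $d$ or $\boldsymbol\mu$. The standard normal distribution function is $\Phi$, and $\gamma\in(0,1)$ is the nominal level.

## 2 Related literature

**Mean tests for high-dimensional time series.** For independent data, Chen and Qin (2010) remove the diagonal products from the squared norm of the sample mean. The boundary $\sqrt d/T$ is classical (Baraud, 2002).

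Under dependence, Ayyala et al. (2017) and Hu et al. (2025) estimate the bias, with $d=O(T)$. Wang and Shao (2020), Zhang, Chen and Qiu (2025) and Y. Zhang (2025) discard short lags, which restricts $d$ in terms of the decay of dependence. The quadratic-form bounds of Y. Zhang (2026) assume $d=O(T)$. Wang et al. (2026) reach $d=o(T^2)$ when the dependence comes from strong dynamic factors.

Max-type tests (Zhang and Wu, 2017) target sparse signals. They do not conflict with our lower bounds, which concern the worst orientation. We know of no earlier result in which the cost of temporal dependence is determined by the number of groups and the shape of their means.

**Four-point contrasts.** The contrast in Remark 1 is the $f_4$ statistic of population genetics (Reich et al., 2009; Patterson et al., 2012). There it is known to need no bias correction, and it is calibrated by resampling blocks of coordinates.

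The residual from an additive fit to a distance matrix is the U-centring of Székely and Rizzo (2014); see X. Zhang (2026) for the regression viewpoint. Discarding a contaminated diagonal also underlies factor analysis and heteroskedastic PCA (Zhang, Cai and Wu, 2022). For orthocentric simplices, see Edmonds et al. (2005). These algebraic ideas are not ours. Our contribution is their calibration for dependent series in every dimension, together with the matching lower bounds.

**Tools.** We use the dependent wild bootstrap of Shao (2010), replacement of variables in multilinear forms (Rotar', 1979), and the two-copy argument of Hoeffding (1952). For scalar series, consistency of kernel variance estimators is well known (de Jong and Davidson, 2000). Our lower bounds perturb the spectrum near frequency zero, in the spirit of Pötscher (2002).

## 3 Setting and Methodology

### 3.1 An additivity statistic

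For points $\mathbf y=(\mathbf y_1,\dots,\mathbf y_K)$ and positive weights $v=(v_{kl})_{k<l}$, define
$$\Lambda(\mathbf y;v)=\min_{a\in\mathbf R^K}\sum_{k<l}\frac{(|\mathbf y_k-\mathbf y_l|_2^2-a_k-a_l)^2}{4v_{kl}}=\min_{a\in\mathbf R^K}\sum_{k<l}\frac{(\mathbf y_k^\top\mathbf y_l-a_k-a_l)^2}{v_{kl}}.\tag{3}$$
The two expressions agree because $|\mathbf y_k|_2^2$ can be absorbed into $a_k$. The first shows that $\Lambda$ is invariant under rigid motions. The second shows that it involves no within-group product. Put $q=K(K-3)/2$ for $K\ge3$, and $q=0$ for $K=2$.

**Lemma 3.1.**

(a) The additive arrays $(a_k+a_l)_{k<l}$ form a subspace of codimension $q$.

(b) If all $v_{kl}\asymp v_0$, then $\Lambda(\boldsymbol\mu;v)\asymp\mathcal D^2(\boldsymbol\mu)/v_0$.

(c) $K$ distinct points in an affine space of dimension at most $K-3$ are never orthocentric.

Let $\boldsymbol\Sigma_k=\mathrm{Var}(\bar{\mathbf x}_k)$. From now on,
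$$v_{kl}=\mathrm{tr}(\boldsymbol\Sigma_k\boldsymbol\Sigma_l)=\mathrm{Var}(\bar{\boldsymbol\epsilon}_k^\top\bar{\boldsymbol\epsilon}_l).$$
Let $\mathcal K\ge0$ be an even, continuous, integrable, positive definite function that is non-increasing on $[0,\infty)$ and has $\mathcal K(0)=1$. The Bartlett and Gaussian kernels qualify. With residuals $\widehat{\boldsymbol\epsilon}_{t,k}=\mathbf x_{t,k}-\bar{\mathbf x}_k$ and a bandwidth $H$, set
$$\widehat{\boldsymbol\Sigma}_k=\frac1{T_k^2}\sum_{s,t=1}^{T_k}\mathcal K\Big(\frac{s-t}H\Big)\widehat{\boldsymbol\epsilon}_{s,k}\widehat{\boldsymbol\epsilon}_{t,k}^\top,\qquad \widehat v_{kl}=\mathrm{tr}(\widehat{\boldsymbol\Sigma}_k\widehat{\boldsymbol\Sigma}_l).$$
The test statistic is $\widehat\Lambda=\Lambda(\bar{\mathbf x};\widehat v)$.

### 3.2 Bootstrap calibration

**Algorithm 1** (for $K\ge4$).

1. Compute $\widehat v$ and $\widehat\Lambda$. If some $\widehat v_{kl}=0$, do not reject.
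2. Independently for each $k$, draw centred Gaussian multipliers $\varepsilon^*_{t,k}$ with $\mathrm{Cov}(\varepsilon^*_{s,k},\varepsilon^*_{t,k})=\mathcal K((s-t)/H)$.
3. Form $\bar{\boldsymbol\epsilon}^*_k=T_k^{-1}\sum_t\widehat{\boldsymbol\epsilon}_{t,k}\varepsilon^*_{t,k}$ and $\widehat\Lambda^*=\Lambda(\bar{\boldsymbol\epsilon}^*;\widehat v)$.
4. Repeat steps 2 and 3 independently $\mathcal U$ times. Reject $H_0$ if the proportion of replicates above $\widehat\Lambda$ is less than $\gamma$.

**Remark 2.** For well-conditioned $\boldsymbol\Sigma_k$, centring $|\bar{\mathbf x}_k|_2^2$ requires $\mathrm{tr}\,\boldsymbol\Sigma_k$ with relative error $o(d^{-1/2})$. Algorithm 1 uses covariances only for scaling, so relative error $o(1)$ is enough. This is why the dimension drops out.

## 4 Analysis of inner products of independent vector time series

### 4.1 The dependence condition

Let $\boldsymbol\eta_t=g_{t,T}(\dots,e_{t-1},e_t)\in\mathbf R^p$, where the $e_t$ are independent random elements. Let $\boldsymbol\eta_t(j)$ be obtained by replacing $e_{t-j}$ with an independent copy, and put
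$$\delta_j=\sup_{t,\,|\mathbf a|_2=1}\|\mathbf a^\top(\boldsymbol\eta_t-\boldsymbol\eta_t(j))\|_M.$$

**Definition 4.1** (Y. Zhang, 2025, following Wu, 2005). The process is *$(M,\alpha)$-short-range dependent* if it is centred and
$$\sup_{t,\,|\mathbf a|_2=1}\|\mathbf a^\top\boldsymbol\eta_t\|_M=O(1),\qquad\sup_{s\ge0}(1+s)^\alpha\sum_{j\ge s}\delta_j=O(1).$$

The original definition takes $\alpha>1$. We allow any $M>2$ and $\alpha>0$.

### 4.2 From linear combinations to inner products

Call a sequence of random vectors $\mathbf y$ *directionally normal with covariance $\boldsymbol\Omega$* if $|\boldsymbol\Omega|_2+|\mathbf E\mathbf y\mathbf y^\top|_2=O(1)$ and, for every $r>0$,
$$\sup_{|\mathbf a|_2\le r}\big|\mathbf Ee^{\mathrm i\mathbf a^\top\mathbf y}-e^{-\mathbf a^\top\boldsymbol\Omega\mathbf a/2}\big|\to0.\tag{4}$$
This condition concerns one direction at a time. It nevertheless determines the joint behaviour of all between-group inner products.

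**Theorem 4.2.** Let $\mathbf y_1,\dots,\mathbf y_K$ be independent and directionally normal with covariances $\boldsymbol\Omega_k$. Let $\mathbf z_k\sim N(0,\boldsymbol\Omega_k)$ be independent. For deterministic matrices with $|\mathbf B_{kl}|_F=O(1)$,
$$\mathbf E\exp\Big(\mathrm i\sum_{k<l}\mathbf y_k^\top\mathbf B_{kl}\mathbf y_l\Big)-\mathbf E\exp\Big(\mathrm i\sum_{k<l}\mathbf z_k^\top\mathbf B_{kl}\mathbf z_l\Big)\to0.$$

**Theorem 4.3.** Let $\boldsymbol\eta_t$ satisfy Definition 4.1 with $M>2$, $\alpha>0$ and any dimension $p$. Let $H\to\infty$ and $H/T\to0$. Put $\mathbf y=\sqrt T\bar{\boldsymbol\eta}$, $\boldsymbol\Omega=\mathrm{Var}(\mathbf y)$ and
$$\widehat{\boldsymbol\Omega}=\frac1T\sum_{s,t=1}^T\mathcal K\Big(\frac{s-t}H\Big)(\boldsymbol\eta_s-\bar{\boldsymbol\eta})(\boldsymbol\eta_t-\bar{\boldsymbol\eta})^\top.$$

(a) The vector $\mathbf y$ is directionally normal with covariance $\boldsymbol\Omega$.

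(b) $\sup_{|\mathbf a|_2=1}\mathbf E|\mathbf a^\top(\widehat{\boldsymbol\Omega}-\boldsymbol\Omega)\mathbf a|\to0$.

(c) Let $\mathbf y^*,\mathbf y^{**}$ be independent $N(0,\widehat{\boldsymbol\Omega})$ vectors given the data. Then, unconditionally, $(\mathbf y^*,\mathbf y^{**})$ is directionally normal with covariance $\mathrm{diag}(\boldsymbol\Omega,\boldsymbol\Omega)$.

**Remark 3.** The matrix $\widehat{\boldsymbol\Omega}$ has rank below $T$, and it need not be consistent in spectral norm. Part (b) suffices because the directions applied to one group are supplied by the other groups, which are independent of it.

## 5 Asymptotic theory and optimality

**Assumptions:**

1. $\boldsymbol\epsilon_{t,k}=\mathbf A_k\boldsymbol\eta_{t,k}$, where the $\mathbf A_k$ are arbitrary deterministic $d\times p$ matrices. The $K$ processes $\boldsymbol\eta_{\cdot,k}$ are independent and $(M,\alpha)$-short-range dependent, with $M>2$ and $\alpha>0$.
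2. $v_{kl}\ge c|\mathbf A_k^\top\mathbf A_l|_F^2/(T_kT_l)>0$ for all $k<l$.
3. $H\to\infty$, $H/T\to0$ and $\mathcal U\to\infty$.
4. $\mathbf A_k=\mathbf I_d$ for all $k$, and $n:=\max_kT_k=O(T)$.

Assumption 2 excludes degeneracy. It holds if $\mathbf A_k^\top\mathbf A_l\ne0$ and the eigenvalues of $\mathrm{Var}(\sqrt{T_k}\bar{\boldsymbol\eta}_k)$ are bounded away from zero. None of the assumptions restricts $d$.

**Theorem 5.1** (size). Let $K\ge4$ and suppose Assumptions 1–3 hold. Let $\mathbf{Pr}^*$ denote probability given the data. Under $H_0$,
$$\sup_x\big|\mathbf{Pr}^*(\widehat\Lambda^*\le x)-\mathbf{Pr}(\widehat\Lambda\le x)\big|=o_p(1),$$
and the rejection probability of Algorithm 1 tends to $\gamma$.

The theorem covers fixed $d$, arbitrarily large $d$, strong factors, and sample sizes of different orders. To describe the power, write
$$\lambda(\boldsymbol\mu)=\Lambda(\boldsymbol\mu;v),\qquad\beta_q(\lambda)=\mathbf{Pr}\big(\chi^2_q(\lambda)>\chi^2_{q,1-\gamma}\big),$$
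where $\chi_q^2(\lambda)$ is noncentral and $\chi^2_{q,1-\gamma}$ is the central quantile.

**Theorem 5.2** (power). Let $K\ge4$ and suppose Assumptions 1–4 hold.

(a) If $d\to\infty$ and $\rho^2=o(d/T)$, Algorithm 1 rejects with probability $\beta_q(\lambda(\boldsymbol\mu))+o(1)$.

(b) For any $d$, its rejection probability tends to one if $\mathcal D/(\sqrt d/T+\rho/\sqrt T)\to\infty$.

For $d\asymp T$ and a fixed non-orthocentric shape, part (b) asks for $\rho^2\gg T^{-1/2}$. The power result of Y. Zhang (2025) asks for $\rho^2\to\infty$, although it covers all shapes.

We now consider arbitrary tests. Call a sequence of error laws *admissible* if it satisfies Assumptions 1 and 4. Under a given error law:

- the *size* of a test is the supremum of its rejection probability over the common mean;
- its *worst-case power* at $\boldsymbol\mu$ is the infimum of its rejection probability over the configurations $(\mathbf O\boldsymbol\mu_k+\boldsymbol\nu)_k$, with $\mathbf O$ orthogonal and $\boldsymbol\nu\in\mathbf R^d$.

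Put $\theta_0=2^{-2-\alpha}$. For $\theta\in[-\theta_0,\theta_0]^K$, let $\mathsf P_\theta$ be the law under which all $Kd$ coordinate series are independent, and those of group $k$ are $N(0,\mathbf I_{T_k}+\theta_k\mathbf 1\mathbf 1^\top/n)$. Thus $\mathsf P_0$ is standard Gaussian white noise.

Let $\mathsf P_\star$ be the mixture of the $\mathsf P_\theta$ with $\theta_k=\psi(T^{-\alpha}\omega_k)$. Here $\omega\sim N(0,\mathbf I_K)$, and $\psi$ is the projection onto $[-\theta_0,\theta_0]$.

**Lemma 5.3.** The following hold for every $M>2$.

(a) If $\theta=O(T^{-\alpha})$, then $\mathsf P_\theta$ is admissible and is generated by stationary Gaussian linear processes.

(b) The law $\mathsf P_\star$ is admissible, and all groups are generated by copies of one process. It satisfies $\mathrm{Cov}(\boldsymbol\epsilon_{s,k},\boldsymbol\epsilon_{t,k})=1\{s=t\}\mathbf I_d$ for $1\le s,t\le T_k$.

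The lower bounds hold in each of two scenarios.

- **Gaussian scenario.** The size requirement is imposed under $\mathsf P_\theta$ for every sequence $\theta=O(T^{-\alpha})$. Power is computed under $\mathsf P_0$.
- **Known-law scenario.** Both size and power are computed under $\mathsf P_\star$.

By Lemma 5.3, a test that is valid under all admissible laws is subject to both bounds.

For the matching upper bound, let $\bar{\mathbf x}_k'$ and $\bar{\mathbf x}_k''$ be the averages of the first and the last $\lfloor T_k/3\rfloor$ observations of group $k$. Define
$$\widehat\rho^2=\max_{k<l}\big|(\bar{\mathbf x}'_k-\bar{\mathbf x}'_l)^\top(\bar{\mathbf x}''_k-\bar{\mathbf x}''_l)\big|,\qquad\widehat{\mathcal I}=\frac{T\mathcal D(\bar{\mathbf x})}{\sqrt d}+\frac{T\widehat\rho^2}{\sqrt d+dT^{-\alpha}}.$$

**Theorem 5.4** (detectable configurations). Let $K\ge2$ and $n=O(T)$, and let $d\ge1$ be arbitrary.

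(a) Let $b_T\to\infty$. Under every admissible law, the test $1\{\widehat{\mathcal I}>b_T\}$ has size tending to zero. Its power tends to one uniformly over $\{\boldsymbol\mu:\mathcal I(\boldsymbol\mu)\ge2b_T\}$.

(b) Suppose $\mathcal I(\boldsymbol\mu)\not\to\infty$. In either scenario, no test has both size tending to zero and worst-case power at $\boldsymbol\mu$ tending to one.

Taking $b_T=\mathcal I(\boldsymbol\mu)/2$ gives the characterization (2). The next theorem gives exact constants. Note that $v_{kl}=d/(T_kT_l)$ under both $\mathsf P_0$ and $\mathsf P_\star$.

**Theorem 5.5** (optimal local power). Let $n=O(T)$ and $d/T^{2\alpha}\to\infty$. In either scenario, consider any test of size at most $\gamma+o(1)$.

(a) If $\rho^2(\boldsymbol\mu)=o(d/T^{1+\alpha})$, its worst-case power at $\boldsymbol\mu$ is at most
$$\Phi\big(\sqrt{\lambda(\boldsymbol\mu)}+\Phi^{-1}(\gamma)\big)+o(1).$$
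This bound is $\gamma+o(1)$ if $\boldsymbol\mu$ is orthocentric, and hence always if $K\le3$.

(b) Let $K\ge4$ and $\lambda_0>0$. There are configurations with $\lambda(\boldsymbol\mu)=\lambda_0$ and $\rho^2=O(\sqrt d/T)$ at which its worst-case power is at most $\beta_q(\lambda_0)+o(1)$.

By Theorems 5.1 and 5.2, Algorithm 1 meets the size requirement of both scenarios and attains the bound in (b) at every such configuration. It is therefore asymptotically maximin.

**Remark 4.** Theorem 5.5 also matters in moderate dimension. If $d\asymp T$, it applies to every test that is valid for some $\alpha<1/2$. If $d\ge T^c$, it applies to every test that is valid for all $\alpha>0$.

**Remark 5.** Knowledge of the autocovariances does not remove the blind spot. Under $\mathsf P_\star$ they are zero, and the whole error distribution is known. The obstacle is that Definition 4.1 allows the conditional long-run variance of each group to be random at order $T^{-\alpha}$.

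## 6 Numerical illustration

Let all $T_k=T$ and $v_{kl}=d/T^2$, and let $\mathbf G$ be the Gram matrix of the centred means. If the errors are known to follow $\mathsf P_0$, the squared signal-to-noise ratio in the limit experiment of Lemma B.2 is $T^2|\mathbf G|_F^2/(2d)$. The fraction of it that survives in Theorem 5.5 is
$$\frac{\lambda(\boldsymbol\mu)}{T^2|\mathbf G|_F^2/(2d)}=1-\frac K{K-2}\,\frac{\sum_kG_{kk}^2}{|\mathbf G|_F^2}+\frac{(\mathrm{tr}\,\mathbf G)^2}{(K-1)(K-2)|\mathbf G|_F^2}.\tag{5}$$
The table evaluates this formula. It involves no simulation.

| Shape of the means | Fraction (5) | $K=4$ | $K=6$ | $K=20$ |
|---|---|---|---|---|
| Two equal clusters | $\frac{K-2}{K-1}$ | 0.67 | 0.80 | 0.95 |
| Equally spaced on a line | $\frac{(K-3)(5K+6)}{5(K^2-1)}$ | 0.35 | 0.62 | 0.90 |
| Regular polygon | $\frac{K-3}{K-1}$ | 0.33 | 0.60 | 0.89 |
| Regular simplex | $0$ | 0 | 0 | 0 |
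| One mean differs, all others equal | $0$ | 0 | 0 | 0 |

The last row is the alternative simulated by Y. Zhang (2025). Detecting it requires within-group products, such as those in that paper or in $\widehat\rho^2$.

## 7 Conclusion

Under temporal dependence, ANOVA with four or more groups differs from two-sample testing. Dependence distorts each squared distance between sample means by a sum of two group-specific terms. The non-additive part of the distance matrix is unaffected and can be calibrated in every dimension. When $d\gg T^{2\alpha}$, it carries all the usable local information in the two scenarios of Section 5.

We have not treated a growing number of groups or dependence between groups. When $d=O(T^{2\alpha})$, we determine the detection boundary but not the optimal constants.

## Appendix A: Proofs of the results in Sections 3 and 4

**Proof of Lemma 3.1.** (a) For $K\ge3$, the map $a\mapsto(a_k+a_l)_{k<l}$ is injective, so the codimension is $\binom K2-K=q$. For $K=2$ the map is onto.

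(b) Both sides vanish for $K\le3$, so let $K\ge4$. Additive arrays satisfy $u_{ik}-u_{il}-u_{jk}+u_{jl}=0$ for distinct indices. Conversely, if these contrasts vanish, then $a_k=(u_{ki}+u_{kj}-u_{ij})/2$ does not depend on $i,j$, and $u_{kl}=a_k+a_l$.

Hence the largest absolute contrast and the distance to the additive arrays are seminorms with the same kernel. They are therefore equivalent. Apply this to $u_{kl}=\boldsymbol\mu_k^\top\boldsymbol\mu_l$.

(c) If $\boldsymbol\mu$ is orthocentric, then $|\boldsymbol\mu_k-\boldsymbol\mu_l|_2^2=a_k+a_l$ for some $a$. For $\sum_k u_k=0$, this gives $|\sum_ku_k\boldsymbol\mu_k|_2^2=\sum_ka_ku_k^2$. A null vector of this non-negative form has $a_ku_k$ constant in $k$. Since the points are distinct, at most one $a_k$ is zero. The null space thus has dimension at most one, and the affine dimension is at least $K-2$. ∎

**Proof of Theorem 4.2.** Take the $\mathbf z$'s independent of the $\mathbf y$'s, and replace $\mathbf y_k$ by $\mathbf z_k$ for $k=1,\dots,K$ in turn. At step $k$, the sum in the exponent changes from $\mathbf a^\top\mathbf y_k+b$ to $\mathbf a^\top\mathbf z_k+b$, where $(\mathbf a,b)$ is independent of $(\mathbf y_k,\mathbf z_k)$.

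The vector $\mathbf a$ is a sum of $K-1$ terms $\mathbf B\mathbf w$, each with $\mathbf E|\mathbf B\mathbf w|_2^2\le|\mathbf B|_F^2|\mathbf E\mathbf w\mathbf w^\top|_2\le C$. Conditioning on $(\mathbf a,b)$ bounds the change in expectation by the supremum in (4) plus $C/r^2$. Let $T\to\infty$, and then $r\to\infty$. ∎

We next need the $L^2$ version of Lemma A.1 of Y. Zhang (2025), whose proof works for all $\alpha>0$. Let $\mathcal F_{t,m}=\sigma(e_{t-m},\dots,e_t)$, with $\mathcal F_{t,-1}$ trivial. For $m\ge-1$ and deterministic vectors $\mathbf b_t$,
$$\Big\|\sum_t\mathbf b_t^\top\big(\boldsymbol\eta_t-\mathbf E[\boldsymbol\eta_t\mid\mathcal F_{t,m}]\big)\Big\|_2\le C(2+m)^{-\alpha}\Big(\sum_t|\mathbf b_t|_2^2\Big)^{1/2}.\tag{A.1}$$
To see this, put
$$\mathbf D_{t,j}=\mathbf E[\boldsymbol\eta_t\mid\mathcal F_{t,j}]-\mathbf E[\boldsymbol\eta_t\mid\mathcal F_{t,j-1}]=\mathbf E[\boldsymbol\eta_t-\boldsymbol\eta_t(j)\mid\mathcal F_{t,j}].$$
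Then $\|\mathbf b^\top\mathbf D_{t,j}\|_2\le\delta_j|\mathbf b|_2$. For fixed $j$ and decreasing $t$, the $\mathbf D_{t,j}$ are martingale differences for the filtration $\sigma(e_u:u\ge t-j)$. Use their orthogonality and sum over $j>m$.

**Proof of Theorem 4.3.** By (A.1), $|\boldsymbol\Omega|_2\le C$. Fix $\varepsilon\in(0,1)$. For a unit vector $\mathbf a$, put $u_t=\mathbf a^\top\boldsymbol\eta_t$ and $\tilde u_t=\mathbf E[u_t\mid\mathcal F_{t,m}]$. Let $w_t$ be $\tilde u_t1\{|\tilde u_t|\le\tau\}$ minus its mean.

The variables $\tilde u_t-w_t$ are centred and $m$-dependent, with variances at most $C\tau^{2-M}$. By (A.1), we can choose $m$ and then $\tau$, independently of $\mathbf a$ and $T$, so that
$$\Big\|\sum_tc_t(u_t-w_t)\Big\|_2\le\varepsilon|c|_2\quad\text{for all }c\in\mathbf R^T.\tag{A.2}$$
Let $S=T^{-1/2}\sum_tw_t$. Then $\|\mathbf a^\top\mathbf y-S\|_2\le\varepsilon$ and $|\mathbf a^\top\boldsymbol\Omega\mathbf a-\mathrm{Var}\,S|\le C\varepsilon$.

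(a) The $w_t$ are bounded and $m$-dependent, so the cumulant of $S$ of order $j\ge3$ is $O(T^{1-j/2})$, uniformly in $\mathbf a$. By the method of moments, $S$ has a normal limit, possibly degenerate, along every sequence of $T$ and $\mathbf a$ for which $\mathrm{Var}\,S$ converges. Therefore
$$\sup_{\mathbf a}\sup_{|x|\le r}\big|\mathbf Ee^{\mathrm ixS}-e^{-x^2\mathrm{Var}(S)/2}\big|\to0.$$
Letting $\varepsilon\to0$ proves (4).

(b) Write $\mathcal K_{st}=\mathcal K((s-t)/H)$, so that $\sum_{s,t}\mathcal K_{st}\le CTH$. Define a seminorm on $\mathbf R^T$ by
$$J(u)^2=T^{-1}\sum_{s,t}\mathcal K_{st}u_su_t=\mathbf E^*\Big(T^{-1/2}\sum_tu_t\varepsilon_t^*\Big)^2.$$
Then $\mathbf a^\top\widehat{\boldsymbol\Omega}\mathbf a=J(u-\bar u\mathbf 1)^2$. Conditioning on the multipliers in (A.1) and (A.2) gives $\|J(w)\|_2\le C$ and $\|J(u-w)\|_2\le\varepsilon$. Also $\|J(\bar u\mathbf 1)\|_2^2\le CH/T$. Hence
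$$\mathbf E|\mathbf a^\top\widehat{\boldsymbol\Omega}\mathbf a-J(w)^2|\le C\big(\varepsilon+\sqrt{H/T}\big).$$

Since $\mathcal K(h/H)\to1$ for $|h|\le m$, we have $\mathbf EJ(w)^2-\mathrm{Var}\,S\to0$.

Next, $\mathrm{Cov}(w_sw_t,w_{s'}w_{t'})$ vanishes if the two pairs are more than $m$ apart. It also vanishes if one index is more than $m$ away from the other three. In all remaining cases, both $s'$ and $t'$ lie within $2m$ of $\{s,t\}$. Thus $\mathrm{Var}(J(w)^2)=O(T^{-2}\sum_{s,t}\mathcal K_{st})=O(H/T)$. All these bounds are uniform in $\mathbf a$, and letting $\varepsilon\to0$ proves (b).

(c) The characteristic function of the pair at $(\mathbf a,\mathbf b)$ is $\mathbf E\exp\{-(\mathbf a^\top\widehat{\boldsymbol\Omega}\mathbf a+\mathbf b^\top\widehat{\boldsymbol\Omega}\mathbf b)/2\}$. Its second-moment matrix is $\mathrm{diag}(\mathbf E\widehat{\boldsymbol\Omega},\mathbf E\widehat{\boldsymbol\Omega})$. Both requirements follow from (b). ∎

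## Appendix B: Proofs of the results in Sections 5 and 6

**Proof of Theorem 5.1.** Define $\mathbf y_k,\boldsymbol\Omega_k,\widehat{\boldsymbol\Omega}_k$ from $\boldsymbol\eta_{\cdot,k}$ as in Theorem 4.3, with $T_k$ in place of $T$. Put $\mathbf W_{kl}=\mathbf A_k^\top\mathbf A_l/\sqrt{T_kT_lv_{kl}}$, so that $|\mathbf W_{kl}|_F\le C$ by Assumption 2. With independent $\mathbf z_k\sim N(0,\boldsymbol\Omega_k)$, set
$$\xi_{kl}=\bar{\boldsymbol\epsilon}_k^\top\bar{\boldsymbol\epsilon}_l/\sqrt{v_{kl}}=\mathbf y_k^\top\mathbf W_{kl}\mathbf y_l,\qquad\zeta_{kl}=\mathbf z_k^\top\mathbf W_{kl}\mathbf z_l.$$
The $\zeta_{kl}$ are centred and orthonormal. Let $\Pi$ be the orthogonal projection onto the complement of the arrays $((a_k+a_l)/\sqrt{v_{kl}})_{k<l}$. It has rank $q$, and under $H_0$ we have $\Lambda(\bar{\mathbf x};v)=|\Pi\xi|_2^2$.

**1. The weights.** Let $\mathbf B$ be positive semi-definite and independent of $\widehat{\boldsymbol\Omega}_k$. Diagonalizing $\mathbf B$ and using Theorem 4.3(b) gives
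$$\mathbf E\big|\mathrm{tr}\{(\widehat{\boldsymbol\Omega}_k-\boldsymbol\Omega_k)\mathbf B\}\big|\le o(1)\,\mathbf E\,\mathrm{tr}\,\mathbf B.$$
Apply this to both terms of
$$\frac{\widehat v_{kl}}{v_{kl}}-1=\mathrm{tr}\{(\widehat{\boldsymbol\Omega}_k-\boldsymbol\Omega_k)\mathbf W_{kl}\widehat{\boldsymbol\Omega}_l\mathbf W_{kl}^\top\}+\mathrm{tr}\{(\widehat{\boldsymbol\Omega}_l-\boldsymbol\Omega_l)\mathbf W_{kl}^\top\boldsymbol\Omega_k\mathbf W_{kl}\}.$$
It follows that $\widehat v_{kl}/v_{kl}\to_p1$. Hence replacing $v$ by $\widehat v$ multiplies (3) by $1+o_p(1)$, uniformly in $\mathbf y$.

**2. Weak limits.** It suffices to work along subsequences on which $\Pi$ converges and $\zeta$ converges in law. Let $F$ be the limiting distribution function of $|\Pi\zeta|_2^2$. By Theorems 4.2 and 4.3(a), $\xi$ has the same limit as $\zeta$. Thus $\widehat\Lambda$ converges in law to $F$.

For two bootstrap replicates, the pairs $(\mathbf y_k^*,\mathbf y_k^{**})$ are unconditionally independent across $k$. Apply Theorems 4.3(c) and 4.2 with $\mathbf B_{kl}=\mathrm{diag}(u_{kl}\mathbf W_{kl},u'_{kl}\mathbf W_{kl})$, for arbitrary fixed $u,u'$. This shows that $(\widehat\Lambda^*,\widehat\Lambda^{**})$ converges in law to $F\otimes F$.

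**3. Continuity of $F$.** Given $(\mathbf z_l)_{l\ne k}$, the vector $\Pi\zeta$ is Gaussian, with a covariance $\mathbf V_k$ of rank at most $q$. The conditional variance of $|\Pi\zeta|_2^2$ is therefore at least $2\,\mathrm{tr}\mathbf V_k^2\ge2(\mathrm{tr}\mathbf V_k)^2/q$.

By orthonormality, $\mathbf E\,\mathrm{tr}\mathbf V_k$ is the sum of the diagonal entries of $\Pi$ over the pairs containing $k$. These sums add up to $2q$, so one of them is at least $2q/K$. Hence $\mathrm{Var}|\Pi\zeta|_2^2\ge8q/K^2$.

Carbery and Wright (2001, Theorem 8) show that $\mathbf{Pr}(|f|\le\varepsilon\|f\|_2)\le C\varepsilon^{1/4}$ for every non-zero polynomial $f$ of degree at most four in a Gaussian vector, with $C$ absolute. Taking $f=|\Pi\zeta|_2^2-x$ and passing to the limit shows that $F$ has no atom at $x$.

**4. Conclusion.** Let $F^*(x)=\mathbf{Pr}^*(\widehat\Lambda^*\le x)$. By steps 2 and 3, $\mathbf EF^*(x)\to F(x)$ and $\mathbf EF^*(x)^2\to F(x)^2$. Hence $F^*(x)\to_pF(x)$, and continuity of $F$ makes the convergence uniform in $x$.

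Since $\mathcal U\to\infty$, the same holds for the empirical distribution of the replicates. The proportion in Algorithm 1 is thus $1-F(\widehat\Lambda)+o_p(1)$, which is asymptotically uniform. ∎

**Proof of Theorem 5.2.** The weights and the replicates do not depend on $\boldsymbol\mu$, so the results above for them still apply. Moreover, $v_{kl}\asymp d/T^2$.

Translate so that $\boldsymbol\mu_1=0$. By (A.1), $\boldsymbol\mu_k^\top\bar{\boldsymbol\epsilon}_l=O_p(\rho/\sqrt T)$. With $h=\Pi(\boldsymbol\mu_k^\top\boldsymbol\mu_l/\sqrt{v_{kl}})_{k<l}$, we obtain
$$\widehat\Lambda=(1+o_p(1))\big|h+\Pi\xi+O_p(\rho\sqrt{T/d})\big|_2^2,\qquad|h|_2^2=\lambda(\boldsymbol\mu)\asymp T^2\mathcal D^2/d.$$
Since $\xi$ and $\widehat\Lambda^*$ are $O_p(1)$, this proves (b).

For (a), note that $|\mathbf W_{kl}|_2=O(d^{-1/2})$. Diagonalization writes $u^\top\zeta$ as $\sum_i\kappa_i(g_i^2-1)$ with independent standard normal $g_i$, where $2\sum_i\kappa_i^2=|u|_2^2$ and $\max_i|\kappa_i|\to0$. By Lyapunov's theorem, $\zeta$ is asymptotically standard normal. So is $\xi$, and $F$ is the $\chi^2_q$ law. The claim follows along any subsequence on which $h$ converges or $|h|_2\to\infty$. ∎

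**Proof of Lemma 5.3.** We use the classical spectral factorization by logarithms. Work in the convolution algebra of real sequences on $\mathbf Z$, with unit $\iota$ and submultiplicative norm
$$\|c\|_w=\sum_h|c_h|(1+|h|/n)^\alpha.$$
Let $\varphi_h=n^{-1}1\{|h|<n\}$. For a scalar $|\theta|\le\theta_0$ we have $\|\theta\varphi\|_w\le1/2$, so $\ell=\log(\iota+\theta\varphi)$ is defined by its power series.

For a sequence $b$, let $b_+$ keep the entries at positive indices, halve the entry at zero, and set the others to zero. Put $c(\theta)=\exp(\ell_+)$. This sequence is supported on $h\ge0$. Since $\ell$ is even, the convolution of $c(\theta)$ with its reversal is $\exp(\ell)=\iota+\theta\varphi$.

Let $\bar c=\exp(\sum_{j\ge1}\theta_0^{j-1}\varphi^{*j})$. Comparing power series entry by entry gives
$$|c_h(\theta)-\iota_h|\le|\theta|\,\bar c_h,\qquad\|\bar c\|_w\le C.\tag{B.1}$$
Also $c'(\theta)=c(\theta)*\{\varphi*(\iota+\theta\varphi)^{-1}\}_+$. Young's inequality and $|\varphi|_2\le\sqrt{2/n}$ then give
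$$|c(\theta)-c(\theta')|_2\le Cn^{-1/2}|\theta-\theta'|.\tag{B.2}$$

(a) Let $\mathbf g_t$ be independent $N(0,\mathbf I_d)$ vectors, and put
$$\boldsymbol\epsilon_t=\sum_{j\ge0}c_j(\theta)\mathbf g_{t-j}.\tag{B.3}$$
Each coordinate has autocovariance $\iota+\theta\varphi$, as required. Moreover $\|\mathbf a^\top\boldsymbol\epsilon_t\|_M\le C$ for unit $\mathbf a$, and $\delta_j\le C|c_j(\theta)|$. By (B.1), for $s\ge1$,
$$\sum_{j\ge s}\delta_j\le CT^{-\alpha}(1+s/n)^{-\alpha}\le C(1+s)^{-\alpha}.\tag{B.4}$$

(b) Take $e_t=(\mathbf g_t,z_t)$, with further independent standard normal variables $z_t$. Put $\omega=n^{-1/2}\sum_{u=1-n}^0z_u$ and $\theta=\psi(T^{-\alpha}\omega)$. Define $\boldsymbol\epsilon_t$ by (B.3) for $1\le t\le n$, and let $\boldsymbol\epsilon_t=\mathbf g_t$ otherwise. Independent copies of this process generate $\mathsf P_\star$. The covariance claim follows from $\mathbf E\theta=0$.

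Replacing one $z_u$ changes $\theta$ by at most $CT^{-\alpha}n^{-1/2}$ in $L^M$, and affects $\boldsymbol\epsilon_t$ only if $t-u<2n$. Condition on the $z$'s and their copies. Then (B.1) and (B.2) give $\|\mathbf a^\top\boldsymbol\epsilon_t\|_M\le C$ and
$$\delta_j\le C1\{j=0\}+CT^{-\alpha}\big(\bar c_j+n^{-1}1\{j<2n\}\big),\qquad j\ge0.$$
The sequence in parentheses has bounded $\|\cdot\|_w$ norm, so (B.4) holds again. ∎

**Proof of Theorem 5.4(a).** By (A.1), every error average involved has a covariance of spectral norm at most $C/T$. Its inner product with an independent such average is $O(\sqrt d/T)$ in $L^2$. Its inner product with a difference of means is $O(\rho/\sqrt T)$ in $L^2$. Hence
$$\mathbf E|\mathcal D(\bar{\mathbf x})-\mathcal D(\boldsymbol\mu)|\le C\big(\sqrt d/T+\rho/\sqrt T\big).$$

The only other terms in $\widehat\rho^2$ are the products $(\bar{\boldsymbol\epsilon}_k')^\top\bar{\boldsymbol\epsilon}_k''$. Let $m=\lfloor T_k/3\rfloor$, and let $\tilde{\boldsymbol\epsilon}''_k$ be the average of $\mathbf E[\boldsymbol\epsilon_{t,k}\mid\mathcal F_{t,m}]$ over the last $m$ times. This average is independent of $\bar{\boldsymbol\epsilon}'_k$. By (A.1) and the Cauchy–Schwarz inequality in each coordinate,
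$$\mathbf E|(\bar{\boldsymbol\epsilon}_k')^\top(\bar{\boldsymbol\epsilon}''_k-\tilde{\boldsymbol\epsilon}''_k)|\le CdT^{-1-\alpha}.$$
With $r=(\sqrt d+dT^{-\alpha})/T$, it follows that $\mathbf E|\widehat\rho^2-\rho^2|\le C(r+\rho/\sqrt T)$.

Since $1/T\le r\le2d/T$, both $T\rho^2/d$ and $\rho^2/(Tr^2)$ are at most $2\rho^2/r\le2\mathcal I$. Therefore
$$\mathbf E|\widehat{\mathcal I}-\mathcal I(\boldsymbol\mu)|\le C\big(1+\sqrt{\mathcal I(\boldsymbol\mu)}\big)\quad\text{for all }\boldsymbol\mu.$$
Markov's inequality completes the proof. ∎

The lower bounds rest on a Gaussian limit experiment. Let $\boldsymbol\Delta=\mathrm{diag}(\sqrt{T_k})$. Let the rows of the $(K-1)\times K$ matrix $\mathbf Q$ be an orthonormal basis of $(\boldsymbol\Delta\mathbf 1)^\perp$, and put $\mathbf L=\mathbf Q\boldsymbol\Delta$. Then $\mathbf L\mathbf 1=0$ and $\mathbf L\boldsymbol\Delta^{-2}\mathbf L^\top=\mathbf I$.

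Regard $\boldsymbol\mu$ as a $K\times d$ matrix, and define
$$\mathbf S(\boldsymbol\mu)=d^{-1/2}\mathbf L\boldsymbol\mu\boldsymbol\mu^\top\mathbf L^\top,\qquad\mathbf N(\theta)=\sqrt d\,n^{-1}\mathbf L\,\mathrm{diag}(\theta)\mathbf L^\top,\qquad\mathcal O=\mathbf N(\mathbf R^K).$$
Give the symmetric matrices of order $K-1$ the Frobenius inner product. The subscripts $\parallel$ and $\perp$ denote projections onto $\mathcal O$ and $\mathcal O^\perp$. Let $\boldsymbol\Xi/\sqrt2$ be a standard normal vector in this space. Thus $\boldsymbol\Xi$ has variance 2 on the diagonal and variance 1 off it.

**Lemma B.1.** Let $v_{kl}=d/(T_kT_l)$ and $n=O(T)$.

(a) $|\mathbf S(\boldsymbol\mu)|_F\asymp T\rho^2/\sqrt d$.

(b) $|\mathbf S(\boldsymbol\mu)_\perp|_F^2=2\lambda(\boldsymbol\mu)$, and $\dim\mathcal O^\perp=q$.

(c) $\mathbf I\in\mathcal O$, and every $\mathbf B\in\mathcal O$ equals $\mathbf N(\theta)$ for some $\theta$ with $|\theta|_2\le C|\mathbf B|_F/\sqrt d$.

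*Proof.* (a) The matrix $\mathbf S$ is positive semi-definite. Its trace is $d^{-1/2}\sum_kT_k|\boldsymbol\mu_k-\bar{\boldsymbol\mu}|_2^2$, where $\bar{\boldsymbol\mu}$ is the mean with weights $T_k$.

(b) On symmetric matrices, $\mathbf B\mapsto\mathbf Q\mathbf B\mathbf Q^\top$ is a surjective partial isometry. Its kernel consists of the matrices $\boldsymbol\Delta(a\mathbf 1^\top+\mathbf 1a^\top)\boldsymbol\Delta$. Hence
$$|\mathbf L\mathbf B\mathbf L^\top|_F^2=\min_a\sum_{k,l}T_kT_l(B_{kl}-a_k-a_l)^2.$$
Minimizing also over the diagonal of $\mathbf B$ gives
$$|(\mathbf L\mathbf B\mathbf L^\top)_\perp|_F^2=2\min_a\sum_{k<l}T_kT_l(B_{kl}-a_k-a_l)^2.$$
Both claims now follow from (3) and Lemma 3.1(a).

(c) The first claim follows from $\mathbf L\boldsymbol\Delta^{-2}\mathbf L^\top=\mathbf I$. For the second, let the ratios $T_k/n$ range over $[c,1]$ and let $\mathbf Q$ range over all permitted choices. Then $n^{-1/2}\mathbf L$ ranges over a compact set. By the argument for (b), the linear map $\mathbf N/\sqrt d$ has constant rank on this set. Its smallest non-zero singular value is therefore bounded away from zero. ∎

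**Lemma B.2.** Let $d\to\infty$ and $s_T=d^{-1/4}+T^{-\alpha/2}$. Draw $\mathbf O$ from Haar measure and, independently, $\boldsymbol\nu\sim N(0,d\,\mathbf I_d)$. For every test there is a $[0,1]$-valued function $\bar\phi$ with the following property. The average rejection probability at $(\mathbf O\boldsymbol\mu_k+\boldsymbol\nu)_k$ under $\mathsf P_\theta$ equals
$$\mathbf E\,\bar\phi\big(\mathbf S(\boldsymbol\mu)+\mathbf N(\theta)+\boldsymbol\Xi\big)+o(1),\tag{B.5}$$
uniformly over $\sum_kT_k\boldsymbol\mu_k=0$, $T\rho^2\le s_Td$ and $|\theta|_2\le s_T$.

*Proof.* We use repeatedly that the total variation distance between $N(\mathbf a,\mathbf I)$ and $N(\mathbf b,\mathbf I)$ is at most $|\mathbf a-\mathbf b|_2/2$.

**1. Residuals.** Under $\mathsf P_\theta$, the residuals are independent of the $K\times d$ matrix $\bar{\mathbf x}$ of sample means. Their law depends on neither $\boldsymbol\mu$ nor $\theta$. Integrating them out makes the test a function of $\bar{\mathbf x}$.

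**2. Translation.** The matrix $\bar{\mathbf x}$ is equivalent to the pair formed by $\mathbf Y=\mathbf L\bar{\mathbf x}$ and the grand mean $\boldsymbol\nu+\tilde{\boldsymbol\epsilon}$. Here $\mathbf Y$ does not involve $\boldsymbol\nu$, and $\mathbf E|\tilde{\boldsymbol\epsilon}|_2^2\le Cd/T$.

Conditioning on $\mathbf O$ and the errors shows that this pair is within $O(T^{-1/2})$ of $(\mathbf Y,\boldsymbol\nu)$ in total variation. Integrating out $\boldsymbol\nu$ makes the test a function of $\mathbf Y$.

**3. Rotation.** Let $\mathbf Z,\mathbf Z_1$ be independent $(K-1)\times d$ standard Gaussian matrices, and put $\mathbf U=(\mathbf Z_1\mathbf Z_1^\top)^{-1/2}\mathbf Z_1$. Then $\mathbf U$ is a uniformly distributed orthonormal frame. By polar decomposition,
$$\mathbf Y\overset{\mathrm{law}}=(\mathbf S/\sqrt d)^{1/2}\sqrt d\,\mathbf U+(\mathbf I+\mathbf N/\sqrt d)^{1/2}\mathbf Z.$$
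Both $\mathbf S/\sqrt d$ and $\mathbf N/\sqrt d$ are $O(s_T)$. Furthermore,
$$\mathbf E|\sqrt d\,\mathbf U-\mathbf Z_1|_F^2=\mathbf E|(\mathbf Z_1\mathbf Z_1^\top)^{1/2}-\sqrt d\,\mathbf I|_F^2\le d^{-1}\mathbf E|\mathbf Z_1\mathbf Z_1^\top-d\mathbf I|_F^2=K(K-1).$$
By conditioning on $\mathbf Z_1$, we may replace $\sqrt d\,\mathbf U$ by $\mathbf Z_1$ at a total variation cost of $O(\sqrt{s_T})$. The columns of $\mathbf Y$ are then independent $N(0,\mathbf I+\mathbf B)$ vectors, where $\mathbf B=(\mathbf S+\mathbf N)/\sqrt d$.

**4. The Wishart limit.** In this Gaussian family, $(\mathbf Y\mathbf Y^\top-d\mathbf I)/\sqrt d$ is sufficient. Let $\bar\phi$ be the conditional expectation of the test given this statistic. The statistic is distributed as
$$\mathbf S+\mathbf N+(\mathbf I+\mathbf B)^{1/2}\boldsymbol\Xi_d(\mathbf I+\mathbf B)^{1/2},\qquad\boldsymbol\Xi_d=(\mathbf Z\mathbf Z^\top-d\mathbf I)/\sqrt d.$$
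The total variation distance between $\boldsymbol\Xi_d$ and $\boldsymbol\Xi$ tends to zero. This holds for all matrix orders $o(d^{1/3})$ (Jiang and Li, 2015; Bubeck et al., 2016), and ours is fixed. Finally, $(\mathbf I+\mathbf B)^{1/2}\boldsymbol\Xi(\mathbf I+\mathbf B)^{1/2}$ converges to $\boldsymbol\Xi$ in total variation as $\mathbf B\to0$. ∎

Since $\mathbf{Pr}(T^{-\alpha}|\omega|_2>s_T)\to0$, formula (B.5) also holds under $\mathsf P_\star$, with $\theta=T^{-\alpha}\omega$ independent of $\boldsymbol\Xi$. The average in (B.5) is at least the worst-case power, and for $\boldsymbol\mu=0$ it is at most the size. Worst-case power is translation invariant, so we may centre every configuration.

**Proof of Theorem 5.4(b).** Pass to a subsequence on which $\mathcal I(\boldsymbol\mu)\le C$ and $d$ is either bounded or divergent.

If $d$ is bounded, then $T\rho^2\le C$. Under each $\mathsf P_\theta$, the Kullback–Leibler divergence between the data with means $\boldsymbol\mu$ and with means $0$ is at most $CT\rho^2$. By convexity, the same holds under $\mathsf P_\star$. A bounded divergence rules out consistent testing.

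If $d\to\infty$, put $\kappa=\sqrt d\,T^{-\alpha}$. We have $T\rho^2/d=O(d^{-1/2}+T^{-\alpha})$, so Lemma B.2 applies. Lemmas 3.1 and B.1 give $|\mathbf S_\perp|_F\le C$ and $|\mathbf S_\parallel|_F\le C(1+\kappa)$. Choose $\theta^\circ$ as in Lemma B.1(c) with $\mathbf N(\theta^\circ)=\kappa\mathbf S_\parallel/(1+\kappa)$. Then
$$\theta^\circ=O(T^{-\alpha}),\qquad\mathbf S=\mathbf N(\theta^\circ)+\mathbf R,\qquad|\mathbf R|_F\le C.$$

In the Gaussian scenario, compare the null under $\mathsf P_{\theta^\circ}$ with the alternative under $\mathsf P_0$. In (B.5), they differ by the shift $\mathbf R$ of $\boldsymbol\Xi$. In the known-law scenario, the null and the alternative differ by the shift $(T^\alpha\theta^\circ,\mathbf R)$ of $(\omega,\boldsymbol\Xi)$.

In both cases, a fixed non-degenerate Gaussian law is shifted by a bounded amount. The total variation distance therefore stays bounded away from one, which rules out consistency. ∎

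**Proof of Theorem 5.5.** Now $\kappa=\sqrt d\,T^{-\alpha}\to\infty$. Fix a sequence $\mathbf B\in\mathcal O$ with $|\mathbf B|_F=o(\kappa)$. By Lemma B.1(c), $\mathbf B=\mathbf N(\theta^\circ)$ with $\theta^\circ=o(T^{-\alpha})$. For $x\in\mathcal O^\perp$, define
$$f(x)=\begin{cases}\mathbf E\,\bar\phi(\mathbf B+\boldsymbol\Xi_\parallel+\sqrt2x)&\text{in the Gaussian scenario,}\\ \mathbf E\,\bar\phi(\mathbf N(T^{-\alpha}\omega)+\boldsymbol\Xi_\parallel+\sqrt2x)&\text{in the known-law scenario.}\end{cases}$$
Let $Z$ be standard normal in the $q$-dimensional space $\mathcal O^\perp$. The size requirement, under $\mathsf P_{\theta^\circ}$ or $\mathsf P_\star$ respectively, gives
$$\mathbf Ef(Z)\le\gamma+o(1).$$

Consider configurations in the range of Lemma B.2 with $\mathbf S(\boldsymbol\mu)=\mathbf B+\sqrt2h$ and $h\in\mathcal O^\perp$. Uniformly over these, the worst-case power is at most
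$$\mathbf Ef(h+Z)+o(1),\qquad\text{where }|h|_F^2=\lambda(\boldsymbol\mu).\tag{B.6}$$
In the Gaussian scenario, this is (B.5) with $\theta=0$. In the known-law scenario, adding $\mathbf B$ amounts to shifting $\omega$ by $T^\alpha\theta^\circ\to0$. This changes the law of $\omega$ by $o(1)$ in total variation.

(a) Take $\mathbf B=\mathbf S(\boldsymbol\mu)_\parallel$, which is $o(\kappa)$ by Lemma B.1(a). The Neyman–Pearson lemma for $N(0,\mathbf I)$ against $N(h,\mathbf I)$ bounds (B.6) by $\Phi(|h|_F+\Phi^{-1}(\gamma))+o(1)$.

(b) Take $\mathbf B=\sqrt{2\lambda_0}\,\mathbf I$. For each $h\in\mathcal O^\perp$ with $|h|_F^2=\lambda_0$, the matrix $\mathbf B+\sqrt2h$ is positive semi-definite. Since $\mathbf L$ has full row rank and $d\ge K-1$ eventually, this matrix equals $\mathbf S(\boldsymbol\mu)$ for some $\boldsymbol\mu$. By Lemma B.1, that configuration has $\lambda(\boldsymbol\mu)=\lambda_0$ and $\rho^2=O(\sqrt d/T)$.

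Average (B.6) over $h$ uniformly distributed on this sphere. The likelihood ratio of the resulting mixture to $N(0,\mathbf I)$ is an increasing function of $|x|_F$. By the Neyman–Pearson lemma, the average is at most $\beta_q(\lambda_0)+o(1)$. Some $h$ therefore satisfies the same bound. ∎

**Proof of (5).** For equal sample sizes, $\mathbf L=\sqrt T\mathbf Q$. The space $\mathcal O$ is spanned by the matrices $\mathbf q_k\mathbf q_k^\top$, where $\mathbf q_k$ are the columns of $\mathbf Q$. Their inner products with $\mathbf Q\mathbf G\mathbf Q^\top$ are $G_{kk}$. Their Gram matrix is $(1-2/K)\mathbf I+K^{-2}\mathbf 1\mathbf 1^\top$, whose inverse is
$$\frac K{K-2}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^\top}{K(K-1)}\Big).$$
Subtract the squared norm of the projection onto $\mathcal O$ from $|\mathbf G|_F^2$, and apply Lemma B.1(b). ∎

## References

Ayyala, D. N., Park, J. and Roy, A. (2017). Mean vector testing for high-dimensional dependent observations. *J. Multivariate Anal.* 153, 136–155.

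Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8, 577–606.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 503–532.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 233–248.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* 38, 808–835.

de Jong, R. M. and Davidson, J. (2000). Consistency of kernel estimators of heteroscedastic and autocorrelated covariance matrices. *Econometrica* 68, 407–423.

Edmonds, A. L., Hajja, M. and Martini, H. (2005). Orthocentric simplices and their centers. *Results Math.* 47, 266–295.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

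Hu, Y., Wang, X. and Feng, L. (2025). High dimensional mean test for temporal dependent data. arXiv:2511.22762.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28, 804–847.

Patterson, N. et al. (2012). Ancient admixture in human history. *Genetics* 192, 1065–1093.

Pötscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. *Econometrica* 70, 1035–1065.

Reich, D., Thangaraj, K., Patterson, N., Price, A. L. and Singh, L. (2009). Reconstructing Indian population history. *Nature* 461, 489–494.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal.* 9, 511–530.

Shao, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* 105, 218–235.

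Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

Wang, J., Huang, X. and Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

Wang, R. and Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. *Ann. Statist.* 48, 2728–2758.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 53–80.

Zhang, D. and Wu, W. B. (2017). Gaussian approximation for high dimensional time series. *Ann. Statist.* 45, 1895–1919.

Zhang, S., Chen, S. X. and Qiu, Y. (2025). Mean tests for high-dimensional time series. *Statist. Sinica* 35, 171–201.

Zhang, X. (2026). U-centering as subset ANOVA: edge regression and higher-order theory. arXiv:2608.01364.

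Zhang, Y. (2025). ANOVA for high-dimensional non-stationary time series. arXiv:2509.09079.

Zhang, Y. (2026). Tests for independence of high-dimensional nonstationary time series. arXiv:2606.08498.
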